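# A Halpern-type algorithm for a common solution of randomly sampled nonlinear problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Halpern-type subgradient extragradient algorithm for a measurable, possibly uncountable, family of monotone Lipschitz variational inequalities, monotone equilibrium problems, and variational $J$-fixed point problems that have a common solution. The space is uniformly smooth and two-uniformly convex, and separable if the family is uncountable. Each iteration uses one member of the family, selected by an arbitrary stationary ergodic sequence. If the weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the iterates converge in mean square to the generalized projection of the starting point onto the common solution set. For nonincreasing weights, almost sure strong convergence holds for all such families and samplings if and only if $\sup n\alpha_n<\infty$. For independent sampling, the corresponding condition is $\alpha_n\log n\to0$. For power weights, we also find the exact thresholds for polynomially mixing sequences and countable Markov chains. An application to convex minimization is included.

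**MSC:** 47H05; 47J20; 47J25; 60G10; 90C15

**Keywords:** $J$-pseudo-contractive maps; Variational inequality; Equilibrium problems; Ergodic sampling

## 1 Introduction

Throughout, $D$ is a nonempty closed convex set in a smooth real Banach space $Q$, and $J:Q\to Q^*$ is the normalized duality map. Three problems concern us. The *variational inequality* [1] for $A:D\to Q^*$ asks for a point of
$$VI(A,D)=\{x\in D:\langle y-x,Ax\rangle\ge0\ \ \forall y\in D\}.$$
The *equilibrium problem* [2] for $\Theta:D\times D\to\mathbb R$ asks for a point of
$$EP(\Theta)=\{x\in D:\Theta(x,y)\ge0\ \ \forall y\in D\}.$$
The usual assumptions are that, for $x,y,z\in D$:

- $(A_1)$ $\Theta(x,x)=0$;
- $(A_2)$ $\Theta(x,y)+\Theta(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;
- $(A_4)$ $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Finally, $S:D\to Q^*$ is *$J$-pseudo-contractive* if $J-S$ is monotone, and its *$J$-fixed points* form the set $F_J(S)=\{x\in D:Sx=Jx\}$; see [3, 4]. We use the variational form $VI(J-S,D)$ of this problem. The two sets coincide when $J^{-1}S(D)\subset D$.

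In 2014, Kraikaew and Saejung [5] combined Halpern's iteration [6] with the subgradient extragradient method of Censor, Gibali and Reich [7]. In 2021, Bello and Nnakwe [8] treated the three problems together, using the resolvents $K^\Theta_r$ and $T^S_r$ and the constant $c$ recalled in Section 2.

**Theorem 1.1** ([8]). *Let $Q$ be uniformly smooth and two-uniformly convex. Let $A$ be monotone and $L$-Lipschitz, let $\Theta$ satisfy $(A_1)$–$(A_4)$, and let $S$ be continuous and $J$-pseudo-contractive with $J^{-1}S(D)\subset D$. Suppose $\Omega=VI(A,D)\cap EP(\Theta)\cap F_J(S)\neq\emptyset$. For $x_0\in D$, put*
$$\begin{cases}z_n=\Pi_DJ^{-1}(Jx_n-\tau Ax_n),\\ H_n=\{w:\langle w-z_n,Jx_n-\tau Ax_n-Jz_n\rangle\le0\},\\ w_n=\Pi_{H_n}J^{-1}(Jx_n-\tau Az_n),\qquad v_n=K^\Theta_{r_n}T^S_{r_n}x_n,\\ x_{n+1}=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)[\beta Jv_n+(1-\beta)Jw_n]\big),\end{cases}\tag{1.1}$$
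*where $0<\beta<1$, $0<\tau<\min\{1,c/L\}$, $r_n\ge a>0$, and*
$$0<\alpha_n<1,\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty.\tag{1.2}$$
*Then $x_n\to\Pi_\Omega x_0$.*

The inclusion $J^{-1}S(D)\subset D$ is used tacitly in [8] and cannot be omitted (Example 2). It is also tacit there that $A$ is defined at every $x_n$.

Zegeye and Boikanyo [9] later gave a scheme of this type for continuous monotone maps in reflexive spaces. Uba [10] treated countable families by a deterministic hybrid projection method.

For an uncountable family, it is natural to draw one member at a time and seek a point that solves almost all of them. This notion of solution goes back to Butnariu and Flåm [11]. Matias and Pentón Machado [12] studied iterations of paracontractions driven by a stationary ergodic sequence. Combettes and Madariaga [13] proved almost sure weak convergence in Hilbert spaces under independent sampling. These iterations have no anchor, and in infinite dimensions such iterations need not converge in norm [14].

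The closest strong convergence result that we know was obtained in 2026 by Madariaga [15]. His stochastic Haugazeau method converges almost surely and in mean square to the nearest common fixed point. It works in Hilbert spaces, with indices independent of the past iterates. The stochastic Halpern methods of [16, 17] address a different question, in which one operator is observed with noise.

We show that (1.1) converges when its data $(D,A,\Theta,S)$ are resampled at every step from a measurable family with a common solution. For every stationary ergodic sampling, (1.2) alone gives mean square convergence, and a one-member family gives back Theorem 1.1. Almost sure convergence requires more. The following conditions are necessary and sufficient for it to hold for all families and all samplings of the indicated kind.

| Stationary sampling | Weights satisfying (1.2) | Condition |
|---|---|---|
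| ergodic | nonincreasing | $\sup n\alpha_n<\infty$ |
| independent | nonincreasing | $\alpha_n\log n\to0$ |
| strongly mixing at rate $O(k^{-\nu})$ | $(n+2)^{-\gamma}$ | $\gamma>1/(1+\nu)$ |
| a given irreducible countable Markov chain | $(n+2)^{-\gamma}$ | return times have finite moments of order $1/\gamma$ |

The proof uses weak compactness to reduce the family, at each accuracy, to finitely many sets of indices of positive measure. It then bounds the error, path by path, by a weighted frequency of the time windows that miss one of these sets. The condition $\alpha_n\log n\to0$ is familiar from stochastic approximation [18], and its necessity rests on the long runs studied by Erdős and Rényi [19].

## 2 Preliminaries

In this section, $Q$ is smooth and uniformly convex, so $J$ is a bijection. Alber's functional [20] is $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Direct computation gives:

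- $(P_1)$ $\phi(x,y)\ge(\|x\|-\|y\|)^2$;
- $(P_2)$ $\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle$;
- $(P_3)$ if $Js=tJy+(1-t)Jz$, then
$$\phi(x,s)=t[\phi(x,y)-\phi(s,y)]+(1-t)[\phi(x,z)-\phi(s,z)].$$

The *generalized projection* $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$.

**Lemma 2.1** ([20]). *A point $z\in D$ equals $\Pi_Dx$ if and only if $\langle p-z,Jx-Jz\rangle\le0$ for all $p\in D$. In that case $\phi(p,z)+\phi(z,x)\le\phi(p,x)$ for $p\in D$.*

**Lemma 2.2** ([21, 22]). *For $R,\sigma>0$ there is $\eta>0$ such that $\|x\|,\|y\|\le R$ and $\phi(x,y)<\eta$ imply $\|x-y\|<\sigma$. If $Q$ is two-uniformly convex, there is $c>0$ with $\phi(x,y)\ge c\|x-y\|^2$ for all $x,y$.*

**Lemma 2.3** ([23, 24]). *Let $\Theta$ satisfy $(A_1)$–$(A_4)$. Put*
$$M_\Theta x=\{x^*:\Theta(x,y)\ge\langle y-x,x^*\rangle\ \ \forall y\in D\}$$
*for $x\in D$, and $M_\Theta x=\emptyset$ otherwise. Then $M_\Theta$ is maximal monotone with zero set $EP(\Theta)$. For $r>0$ and $x\in Q$, exactly one point $z=K_r^\Theta x$ satisfies $(Jx-Jz)/r\in M_\Theta z$, and*
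$$\phi(p,z)+\phi(z,x)\le\phi(p,x)\qquad\text{for }p\in EP(\Theta).$$

By maximal monotonicity, $EP(\Theta)$ is closed and convex, and
$$p_k\rightharpoonup p,\quad p_k^*\in M_\Theta p_k,\quad\|p_k^*\|\to0\quad\Longrightarrow\quad p\in EP(\Theta).\tag{2.1}$$
If $B:D\to Q^*$ is continuous and monotone, the lemma applies to $\Theta(x,y)=\langle y-x,Bx\rangle$. Then $EP(\Theta)=VI(B,D)$ and $M_\Theta=B+N_D$, where $N_D$ is the normal cone. In a uniformly smooth space, the map $T_r^S$ of [8] is this resolvent for $B=J-S$.

**Lemma 2.4** ([25, Theorem III.23]). *Let $(\Xi,\mathcal A,\mu)$ be a probability space and $Y$ a Polish space. The projection onto $\Xi$ of a set in $\mathcal A\otimes\mathcal B(Y)$ is measurable for the completion of $\mu$.*

For a stationary sequence $\{\xi_n\}$, the strong mixing coefficient $\operatorname{mix}(k)$ is the supremum of $|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|$ over all $n$, $F\in\sigma(\xi_i:i\le n)$ and $G\in\sigma(\xi_i:i\ge n+k)$.

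**Lemma 2.5.**

1. ([26]) *If $X$ is a function of finitely many independent variables, and changing the $i$th one changes $X$ by at most $b_i$, then $\mathbb P(X-\mathbb EX\ge t)\le\exp(-2t^2/\sum b_i^2)$ for $t>0$.*
2. ([27]) *If $\{Y_i\}$ is stationary, bounded and centered, $\rho>1$, and $\sum k^{\rho-1}\operatorname{mix}(k)<\infty$, then $\mathbb E|Y_1+\dots+Y_l|^{2\rho}=O(l^\rho)$.*
3. ([28]) *If the $Y_i$ are independent and identically distributed (i.i.d.), $0<\gamma<1$, and $\mathbb E|Y_1|^{1/\gamma}<\infty$, then $j^{-\gamma}\sum_{j<i\le j+j^\gamma}Y_i\to\mathbb EY_1$ almost surely.*

## 3 Main results

Let $Q$ be uniformly smooth and two-uniformly convex, and let $(\Xi,\mathcal A,\mu)$ be a probability space. For each $\xi\in\Xi$, we are given:

- nonempty closed convex sets $D_\xi\subset C_\xi\subset Q$;
- an $L_\xi$-Lipschitz map $A_\xi:C_\xi\to Q^*$, with $L_\xi>0$, that is monotone on $D_\xi$;
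- a bifunction $\Theta_\xi$ on $D_\xi\times D_\xi$ satisfying $(A_1)$–$(A_4)$;
- a continuous $J$-pseudo-contractive map $S_\xi:D_\xi\to Q^*$.

The constants $L_\xi$ may be unknown and unbounded in $\xi$. Put
$$\Omega_\xi=VI(A_\xi,D_\xi)\cap EP(\Theta_\xi)\cap VI(J-S_\xi,D_\xi),$$
$$\Omega=\{x\in Q:x\in\Omega_\xi\text{ for }\mu\text{-almost every }\xi\}.$$
Each $\Omega_\xi$ is closed and convex. So is $\Omega$, since a countable union of null sets is null.

Fix $\beta,\theta\in\,]0,1[$ and $\tau,a>0$. For $\xi\in\Xi$, $r\ge a$ and $x\in Q$, define
$$\begin{cases}q=\Pi_{C_\xi}x,\qquad z=\Pi_{D_\xi}J^{-1}(Jq-\lambda A_\xi q),\\ H=\{p\in Q:\langle p-z,Jq-\lambda A_\xi q-Jz\rangle\le0\},\\ w=\Pi_HJ^{-1}(Jq-\lambda A_\xi z),\qquad y=T_r^{S_\xi}x,\qquad v=K_r^{\Theta_\xi}y,\\ U_{\xi,r}x=J^{-1}(\beta Jv+(1-\beta)Jw).\end{cases}\tag{3.1}$$
Here $\lambda$ is the first of $\tau,\tau/2,\tau/4,\dots$ for which the corresponding $z$ satisfies
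$$\lambda\|A_\xi q-A_\xi z\|\le\theta c\|q-z\|.\tag{3.2}$$
Thus $\lambda\ge\min\{\tau,\theta c/(2L_\xi)\}$. We make the following measurability assumption.

**(M)** Either $\Xi$ is countable and all its subsets are measurable, or $Q$ is separable and $(\xi,r,x)\mapsto U_{\xi,r}x$ is jointly measurable.

**Theorem 3.1.** *In this setting, assume* (M) *and $\Omega\ne\emptyset$. Let $\{\xi_n\}$ be a stationary ergodic sequence with marginal law $\mu$. Let $\{r_n\}\subset[a,\infty[$ and $\{\alpha_n\}$ be nonrandom, with $\{\alpha_n\}$ satisfying (1.2). For $x_0\in Q$, put $u=\Pi_\Omega x_0$ and*
$$x_{n+1}=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)JU_{\xi_n,r_n}x_n\big).\tag{3.3}$$

**(a)** *$\mathbb E\|x_n-u\|^2\to0$.*

**(b)** *$\|x_n-u\|\to0$ almost surely in each of the following cases:*

- (i) *$\{\alpha_n\}$ is nonincreasing and $\sup n\alpha_n<\infty$;*
- (ii) *the $\xi_n$ are independent and $\alpha_n\log n\to0$;*
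- (iii) *$\operatorname{mix}(k)=O(k^{-\nu})$ for some $\nu>0$, and $\alpha_n=(n+2)^{-\gamma}$ with $1/(1+\nu)<\gamma\le1$;*
- (iv) *$\alpha_n=(n+2)^{-\gamma}$ with $0<\gamma\le1$, and $\{\xi_n\}$ is an irreducible Markov chain on a countable set whose return time to each state has a finite moment of order $1/\gamma$.*

**(c)** *If the $\xi_n$ are independent and $\alpha_n=(n+2)^{-\gamma}$ with $0<\gamma\le1$, then for each $\sigma>0$ there is $b>0$, depending on $\sigma$ and the data, such that*
$$\mathbb P(\|x_n-u\|\ge\sigma)\le e^{-bn^\gamma}\qquad\text{for all large }n.$$

*Proof.* There are six steps. Write $\Delta_{\xi,r}(p,x)=\phi(p,x)-\phi(p,U_{\xi,r}x)$.

**Step 1. The maps (3.1) have the following two properties.**

- $(U_1)$ $\Delta_{\xi,r}(p,x)\ge0$ for $p\in\Omega_\xi$. For $R,\sigma>0$ there is $\eta>0$, independent of $\xi$ and $r$, such that $p\in\Omega_\xi$, $\|p\|,\|x\|\le R$ and $\Delta_{\xi,r}(p,x)<\eta$ imply $\|U_{\xi,r}x-x\|<\sigma$.
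- $(U_2)$ If $p\in\Omega_\xi$, $x^k\rightharpoonup\bar x$, $r^k\ge a$ and $\Delta_{\xi,r^k}(p,x^k)\to0$, then $\bar x\in\Omega_\xi$.

Fix $\xi$ and $p\in\Omega_\xi$, and drop the index $\xi$. We begin with the extragradient estimate of [7, 8]. Lemma 2.1 gives $p\in D\subset H$, and monotonicity gives $\langle z-p,Az\rangle\ge0$. Using Lemma 2.1, $(P_2)$ and $w\in H$, we obtain
$$\begin{aligned}\phi(p,w)&\le\phi(p,q)-\phi(w,q)+2\lambda\langle p-w,Az\rangle\\&\le\phi(p,q)-\phi(w,z)-\phi(z,q)+2\langle w-z,Jq-\lambda Az-Jz\rangle\\&\le\phi(p,q)-\phi(w,z)-\phi(z,q)+2\lambda\langle w-z,Aq-Az\rangle.\end{aligned}$$
By (3.2) and Lemma 2.2, the last term is at most $\theta[\phi(w,z)+\phi(z,q)]$. Lemmas 2.1 and 2.3 therefore give
$$\phi(p,w)\le\phi(p,x)-\phi(q,x)-(1-\theta)\phi(z,q),$$
$$\phi(p,v)\le\phi(p,x)-\phi(y,x)-\phi(v,y).$$
Put $s=U_{\xi,r}x$ and $\kappa=c\min\{\beta,(1-\beta)(1-\theta)\}$. By $(P_3)$,
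$$\Delta_{\xi,r}(p,x)\ge\kappa\big(\|y-x\|^2+\|v-y\|^2+\|s-v\|^2+\|q-x\|^2+\|z-q\|^2\big).\tag{3.4}$$
This proves $(U_1)$.

In the situation of $(U_2)$, all five differences in (3.4) tend to zero. Hence $y^k$, $v^k$ and $z^k$ converge weakly to $\bar x$. Moreover,
$$\frac{Jx^k-Jy^k}{r^k}\in(J-S+N_D)y^k,\qquad\frac{Jy^k-Jv^k}{r^k}\in M_\Theta v^k,$$
$$\frac{Jq^k-Jz^k}{\lambda^k}+Az^k-Aq^k\in(A+N_D)z^k.$$
These three vectors tend to zero in norm, because $J$ is uniformly continuous on bounded sets, $A$ is Lipschitz, and $r^k,\lambda^k$ are bounded away from zero. Now (2.1) proves $(U_2)$.

The remaining steps use only $(U_1)$, $(U_2)$, (M), the closedness and convexity of the $\Omega_\xi$, and the smoothness and uniform convexity of $Q$.

**Step 2. A recursion for the error.**

We work on the event of probability one on which $u\in\Omega_{\xi_n}$ for all $n$. Put
$$s_n=U_{\xi_n,r_n}x_n,\qquad e_n=\phi(u,x_n),\qquad\Phi=\phi(u,x_0),$$
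$$d_n=\Delta_{\xi_n,r_n}(u,x_n),\qquad\ell_n=(1-\alpha_n)[d_n+\phi(x_{n+1},s_n)]\ge0.$$
By $(P_3)$,
$$e_{n+1}=(1-\alpha_n)e_n+\alpha_n[\Phi-\phi(x_{n+1},x_0)]-\ell_n.\tag{3.5}$$
Induction gives $e_n\le\Phi$, so we may assume $\Phi>0$. By $(P_1)$, the points $u,x_n,s_n$ lie in the closed ball $B$ with center $0$ and radius $\|u\|+\sqrt\Phi$.

Since $\sup\alpha_n<1$, property $(U_1)$ and Lemma 2.2 provide, for each $\sigma>0$, a nonrandom $\eta>0$ such that for all $n$,
$$\ell_n<\eta\quad\Longrightarrow\quad d_n<\sigma\ \text{ and }\ \|x_{n+1}-x_n\|<\sigma.\tag{3.6}$$

**Step 3. Reduction to finitely many sets of indices.**

Fix $\varepsilon\in\,]0,\Phi[$ and put
$$F=\{x\in Q:\phi(x,x_0)\le\Phi-\varepsilon\}.$$
This set is nonempty, bounded, closed and convex, hence weakly compact. It is disjoint from $\Omega$, by the definition of $u$.

*Claim.* There are continuous affine functions $h_1,\dots,h_m$, sets $E_1,\dots,E_m\in\mathcal A$ of positive measure, and $\delta>0$ such that $F\subset\bigcup_j\{h_j>1\}$ and
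$$\xi\in E_j,\quad r\ge a,\quad x\in B,\quad h_j(x)\ge0\quad\Longrightarrow\quad\Delta_{\xi,r}(u,x)\ge\delta.\tag{3.7}$$

For a continuous affine function $h$, define
$$\delta_h(\xi)=\inf\{\Delta_{\xi,r}(u,x):r\ge a,\ x\in B,\ h(x)\ge0\},$$
with $\inf\emptyset=\infty$. Each set $\{\delta_h<t\}$ is measurable for the completion of $\mu$. This is trivial in the countable case of (M), and follows from Lemma 2.4 in the separable case.

If $u\in\Omega_\xi$ and $h<0$ on $\Omega_\xi\cap B$, then $\delta_h(\xi)>0$. Otherwise a minimizing sequence would have a weak subsequential limit in $B\cap\{h\ge0\}$, and $(U_2)$ would place this limit in $\Omega_\xi$.

Now fix $\bar x\in F$. Since $\bar x\notin\Omega$ and $u\in\Omega$, the set
$$\Gamma=\{\xi:u\in\Omega_\xi,\ \bar x\notin\Omega_\xi\}$$
is not contained in a null set. For each $\xi\in\Gamma$, separation gives a continuous affine $h$ with $h(\bar x)=2$ and $h\le-1$ on $\Omega_\xi$. In the separable case, $Q^*$ is separable too, so we can replace $h$ by a member of a fixed countable family while keeping $h(\bar x)>1$ and $h<0$ on $\Omega_\xi\cap B$.

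In both cases of (M), therefore, $\Gamma$ is covered by countably many sets $\{\delta_h\ge1/k\}$ with $h(\bar x)>1$ and $k\in\mathbb N$. One of them contains a set $E\in\mathcal A$ of positive measure. The corresponding set $\{h>1\}$ is a weak neighborhood of $\bar x$. Finitely many such neighborhoods cover $F$, and the claim follows.

**Step 4. A pathwise bound.**

For $E\in\mathcal A$ and $N\ge1$, let $\chi_k(E,N)$ be the indicator of the event that none of $\xi_k,\dots,\xi_{k+N-1}$ lies in $E$. Define
$$\pi_{k,n}=\prod_{i=k+1}^{n-1}(1-\alpha_i),\qquad X_n(E,N)=\sum_{k=0}^{n-1}\alpha_k\pi_{k,n}\chi_k(E,N).$$
Telescoping gives $\sum_{k<n}\alpha_k\pi_{k,n}\le1$. We show that, for each fixed $N$,
$$e_n\le\varepsilon+\Phi\sum_{j=1}^mX_n(E_j,N)+o(1),\tag{3.8}$$
where the term $o(1)$ is nonrandom.

By (3.6), choose $\eta>0$ such that $\ell_i<\eta$ implies $d_i<\delta$ and $|h_j(x_{i+1})-h_j(x_i)|\le1/N$ for all $j$. Then
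$$\mathbf 1_F(x_{k+1})\le\sum_{j=1}^m\chi_k(E_j,N)+\frac1\eta\sum_{i=k}^{k+N-1}\ell_i.\tag{3.9}$$
Indeed, suppose $x_{k+1}\in F$ and the right side is less than $1$. Choose $j$ with $h_j(x_{k+1})>1$. Since $\chi_k(E_j,N)=0$, some $i\in[k,k+N-1]$ has $\xi_i\in E_j$. All of $\ell_k,\dots,\ell_{k+N-1}$ are below $\eta$, so $h_j(x_i)\ge0$ and $d_i<\delta$. This contradicts (3.7).

Since $\Phi-\phi(x,x_0)\le\varepsilon+\Phi\mathbf 1_F(x)$, iteration of (3.5) yields
$$e_n\le\pi_{-1,n}\Phi+\varepsilon+\Phi\sum_{k<n}\alpha_k\pi_{k,n}\mathbf 1_F(x_{k+1})-\sum_{i<n}\pi_{i,n}\ell_i.\tag{3.10}$$
Choose $k_*$ such that $\alpha_k\le\eta/(N\Phi)$ for $k\ge k_*$. As $\pi_{k,n}$ increases with $k$,
$$\frac\Phi\eta\sum_{k=k_*}^{n-N}\alpha_k\pi_{k,n}\sum_{i=k}^{k+N-1}\ell_i\le\sum_{i<n}\pi_{i,n}\ell_i.$$
Insert (3.9) in (3.10) for $k_*\le k\le n-N$. The terms containing $\ell_i$ are absorbed by the last sum of (3.10). By (1.2), both $\pi_{-1,n}$ and the total weight $\sum\alpha_k\pi_{k,n}$ of the remaining indices tend to zero. This proves (3.8).

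**Step 5. Proof of (a) and (c).**

If $\mu(E)>0$, Birkhoff's theorem shows that $E$ is visited almost surely. Hence $p_N(E):=\mathbb E\chi_k(E,N)\to0$ as $N\to\infty$. By (3.8),
$$\limsup_n\mathbb Ee_n\le\varepsilon+\Phi\sum_jp_N(E_j).$$
Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\mathbb Ee_n\to0$. Lemma 2.2 and $x_n\in B$ now give (a).

Suppose the $\xi_n$ are independent. For finitely many numbers $c_k\ge0$, changing $\xi_i$ changes $\sum c_k\chi_k$ by at most $b_i=\sum_{i-N<k\le i}c_k$. Since $\sum b_i^2\le N^2\sum c_k^2$, Lemma 2.5(1) gives
$$\mathbb P\Big(\sum c_k\big(\chi_k(E,N)-p_N(E)\big)\ge t\Big)\le\exp\Big(-\frac{2t^2}{N^2\sum c_k^2}\Big).\tag{3.11}$$
For the weights in (c), we have $1/\alpha_{k+1}-1/\alpha_k\le1$. This means that $c_k=\alpha_k\pi_{k,n}$ is nondecreasing in $k<n$. Thus $\sum c_k^2\le\alpha_{n-1}\le n^{-\gamma}$.

Given $\sigma$, choose $\varepsilon$ so that $e_n<4\varepsilon$ implies $\|x_n-u\|<\sigma$. Then choose $N$ with $\Phi\sum_jp_N(E_j)<\varepsilon$, and put $t=\varepsilon/(m\Phi)$. For large $n$, (3.8) and (3.11) give
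$$\mathbb P(\|x_n-u\|\ge\sigma)\le m\exp(-2t^2n^\gamma/N^2),$$
which proves (c).

**Step 6. Proof of (b).**

Apply (3.8) along a sequence $\varepsilon\to0$. It suffices to show, for each $E$ with $\mu(E)>0$, that
$$\lim_{N\to\infty}\limsup_{n\to\infty}X_n(E,N)=0\quad\text{almost surely}.$$
Write $\chi_k=\chi_k(E,N)$ and $p_N=p_N(E)$. Fix an integer $W\ge1$. Let $I_i$ be the shortest interval of integers starting at $i$ with $\sum_{k\in I_i}\alpha_k\ge W+1$. This sum is less than $W+2$. Put $Z_i=\sum_{k\in I_i}\alpha_k\chi_k$.

For large $n$, let $i$ be the largest index with $\sum_{k=i}^{n-1}\alpha_k\ge W$. Then $[i,n-1]\subset I_i$, and $i\to\infty$ with $n$. Also,
$$\sum_{k<i}\alpha_k\pi_{k,n}\le\prod_{k=i}^{n-1}(1-\alpha_k)\le e^{-W}.$$
So $X_n(E,N)\le e^{-W}+Z_i$, and it is enough to prove, for each $W$, that
$$\lim_{N\to\infty}\limsup_{i\to\infty}Z_i=0\quad\text{almost surely}.\tag{3.12}$$

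*Case* (i). Let $p'>p_N$. By Birkhoff's theorem, almost surely $\chi_0+\dots+\chi_k\le p'(k+1)$ for all large $k$. Since the weights are nonincreasing, summation by parts gives, for large $i$,
$$Z_i\le p'\Big(i\alpha_i+\sum_{k\in I_i}\alpha_k\Big).$$
Hence $\limsup Z_i\le p_N(\sup_nn\alpha_n+W+2)$, and (3.12) follows.

*Case* (ii). Here
$$\sum_{k\in I_i}\alpha_k^2\le(W+2)\sup_{k\ge i}\alpha_k=o(1/\log i).$$
By (3.11), the probabilities $\mathbb P(Z_i\ge(W+2)p_N+t)$ are summable for every $t>0$. The Borel–Cantelli lemma gives (3.12).

In the other two cases we may assume $\gamma<1$, since (i) covers $\gamma=1$. Divide the positive integers into blocks $[n_j,n_{j+1}[$, where $n_0=1$ and $l_j=n_{j+1}-n_j=\lceil n_j^\gamma\rceil$. Uniformly on the $j$th block, $l_j\alpha_k\to1$ as $j\to\infty$. Thus $I_i$ meets at most $W+5$ blocks for large $i$. If $\bar\chi_j$ is the average of $\chi_k$ over the $j$th block, then
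$$\limsup_iZ_i\le(W+5)\limsup_j\bar\chi_j.\tag{3.13}$$

*Case* (iii). The sequence $\{\chi_k\}$ is stationary with mixing coefficients $O(k^{-\nu})$. Choose $\rho<\nu$ with $\gamma(1+\rho)>1$, taking $\rho>1$ if $\nu>1$. For each $t>0$,
$$\mathbb P(|\bar\chi_j-p_N|>t)=O(l_j^{-\rho}).$$
For $\nu>1$, this follows from Lemma 2.5(2). For $\nu\le1$, it follows from Chebyshev's inequality, since $|\operatorname{Cov}(\chi_0,\chi_k)|=O(k^{-\rho})$ and $\rho<1$.

Every $n$ in the $j$th block satisfies $l_j\ge(n/2)^\gamma$. Therefore
$$\sum_jl_j^{-\rho}\le\sum_{n\ge1}(n/2)^{-\gamma(1+\rho)}<\infty.$$
So $\bar\chi_j\to p_N$ almost surely, and (3.13) gives (3.12).

*Case* (iv). Choose a state $o\in E$, and let $k_0<k_1<\cdots$ be the times of the visits to $o$. The gaps $g_i=k_{i+1}-k_i$ are i.i.d., and $k_i/i\to1/\mu(\{o\})$ almost surely. Put $Y_i=g_i\mathbf 1_{\{g_i>N\}}$. If $k_i<k\le k_{i+1}$ and $\chi_k=1$, then $g_i>N$. Hence
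$$\sum_{k_i<k\le k_{i+1}}\chi_k\le Y_i.$$
The $j$th block meets at most $l_j$ consecutive intervals $]k_i,k_{i+1}]$, and their indices satisfy $i\sim\mu(\{o\})n_j$. For large $j$, these indices are covered by at most $C$ windows $]i,i+i^\gamma]$ with $i\sim\mu(\{o\})n_j$, where $C$ depends only on $\mu(\{o\})$ and $\gamma$. Lemma 2.5(3) gives $\limsup\bar\chi_j\le C\,\mathbb EY_1$. Since $\mathbb EY_1\to0$ as $N\to\infty$, (3.13) gives (3.12). ∎

Two problems suffice to show that the conditions in (b) are sharp. For $E\in\mathcal A$ with $\mu(E)>0$, take $C_\xi=Q$, $A_\xi=0$, $\Theta_\xi=0$, $S_\xi=J$, and
$$D_\xi=\{0\}\ \text{ for }\xi\in E,\qquad D_\xi=Q\ \text{ for }\xi\notin E.\tag{3.14}$$
Then $\Omega=\{0\}$.

**Theorem 3.2.** *Let $x_0\ne0$ and assume (1.2). For the family (3.14), the sequence (3.3) diverges almost surely in each of the following cases:*

- (i) *$\{\alpha_n\}$ is nonincreasing, $\sup n\alpha_n=\infty$, $E=\{1\}$, and $\{\xi_n\}$ is a suitable stationary ergodic sequence in $\{0,1\}$;*
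- (ii) *$\{\alpha_n\}$ is nonincreasing, $\limsup\alpha_n\log n>0$, and $\{\xi_n\}$ is any i.i.d. sequence with $0<\mu(E)<1$;*
- (iii) *$\alpha_n=(n+2)^{-\gamma}$ with $\nu>0$ and $0<\gamma\le1/(1+\nu)$, $E=\{1\}$, and $\{\xi_n\}$ is a suitable stationary sequence in $\{0,1\}$ with $\operatorname{mix}(k)=O(k^{-\nu})$;*
- (iv) *$\alpha_n=(n+2)^{-\gamma}$, $E=\{o\}$, and $\{\xi_n\}$ is any stationary irreducible countable Markov chain whose return time to $o$ has an infinite moment of order $1/\gamma$.*

*Moreover, the order $n^\gamma$ in Theorem 3.1(c) cannot be increased.*

*Proof.* If $\xi\notin E$, then $U_{\xi,r}$ is the identity. If $\xi\in E$, then $z=v=0$ and $H=\{p:\langle p,Jx\rangle\le0\}$, so $w=0$ by Lemma 2.1 and $U_{\xi,r}=0$. Since $J$ is homogeneous, $x_n=t_nx_0$ with $t_n\in[0,1]$, where
$$t_{n+1}=\alpha_n\ \text{ if }\xi_n\in E,\qquad1-t_{n+1}=(1-\alpha_n)(1-t_n)\ \text{ otherwise}.$$
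The set $E$ is visited infinitely often, so $\liminf t_n=0$.

Call an interval of indices a *run* if $\xi_k\notin E$ throughout it, and call the sum of its $\alpha_k$ its *mass*. Immediately after a run of mass $\sigma$, we have $t_n\ge1-e^{-\sigma}$. It suffices to find, almost surely, arbitrarily late runs with masses bounded away from zero.

For (i) and (iii), take i.i.d. nonnegative integers $\Lambda_i$, $i\in\mathbb Z$, with $\mathbb E\Lambda_0<1$. Set $\xi_k=0$ if $i\le k<i+\Lambda_i$ for some $i$, and $\xi_k=1$ otherwise. This sequence is a factor of an i.i.d. sequence, so it is stationary and ergodic. Also, $\mathbb P(\xi_k=0)\le\mathbb E\Lambda_0<1$.

*Case* (i). For $j\ge1$, choose $n_j$ with $n_j\alpha_{n_j}\ge8^{j+1}$ such that $l_j=\lceil1/\alpha_{n_j}\rceil$ is strictly increasing. Then $n_j/(4l_j)\ge8^j$. Let $\mathbb P(\Lambda_0=l_j)=4^{-j}/l_j$, with the remaining probability at $0$. Then $\mathbb E\Lambda_0=1/3$.

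The interval $[n_j/2,n_j-l_j]$ contains at least $n_j/4$ integers $i$. The probability that none has $\Lambda_i=l_j$ is at most $\exp(-2^j)$. So almost surely, for all large $j$, the interval $[n_j/2,n_j]$ contains a run of mass at least $l_j\alpha_{n_j}\ge1$.

*Case* (ii). Put $\varrho=1-\mu(E)$ and $l=\lfloor\log n/(2\log(1/\varrho))\rfloor$, for large $n$. The interval $[n/2,n]$ contains $\lfloor n/(2l)\rfloor$ disjoint blocks of length $l$. Each is a run with probability $\varrho^l\ge n^{-1/2}$. The probability that none is a run is at most $\exp(-n^{-1/2}\lfloor n/(2l)\rfloor)$, which is summable in $n$. So almost surely, for all large $n$, there is a run in $[n/2,n]$ of mass at least $l\alpha_n$. By hypothesis, $\limsup l\alpha_n>0$.

*Case* (iii). Let $\mathbb P(\Lambda_0\ge l)=bl^{-1-\nu}$ for $l\ge1$, with $b>0$ so small that $\mathbb E\Lambda_0<1$. The variables $\xi_j$ with $j\le n$ depend only on the $\Lambda_i$ with $i\le n$. The variables $\xi_j$ with $j\ge n+k$ agree with those built from $\{\Lambda_i\}_{i>n}$ alone, outside an event of probability at most $\sum_{l>k}bl^{-1-\nu}$. Hence $\operatorname{mix}(k)=O(k^{-\nu})$.

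Since $\gamma(1+\nu)\le1$, the second Borel–Cantelli lemma gives $\Lambda_i\ge\lceil i^\gamma\rceil$ for infinitely many $i\ge1$. The masses of the corresponding runs of length $\lceil i^\gamma\rceil$ tend to $1$.

*Case* (iv). The mean return time is finite, so $\gamma<1$. In the notation of Step 6, $\sum_i\mathbb P(g_i>\lceil i^\gamma\rceil)=\infty$. By independence, $[k_i+1,k_i+\lceil i^\gamma\rceil]$ is a run infinitely often. The masses of these intervals tend to $\mu(\{o\})^\gamma$.

Finally, take i.i.d. sampling with $0<\mu(E)<1$ and $\alpha_n=(n+2)^{-\gamma}$. If the $\lceil(n+1)^\gamma/2\rceil$ indices preceding $n$ form a run, its mass is at least $1/2$. Therefore
$$\mathbb P\big(\|x_n\|\ge\|x_0\|/3\big)\ge(1-\mu(E))^{\lceil(n+1)^\gamma/2\rceil},$$
which proves the last assertion. ∎

**Corollary 3.3.** *For a single set of data $(D,C,A,\Theta,S)$ with $\Omega\ne\emptyset$, and under (1.2), the sequence (3.3) converges strongly to $\Pi_\Omega x_0$. In particular, Theorem 1.1 holds.*

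*Proof.* Apply Theorem 3.1(a) with $\Xi$ a singleton. If $\tau L<c$, choose $\theta\in[\tau L/c,1[$, so that $\lambda=\tau$. If also $x_n\in C$, then $q=x_n$, and (3.3) is (1.1).

Suppose $J^{-1}S(D)\subset D$ and $x\in VI(J-S,D)$. Testing with $y=J^{-1}Sx$ gives $\langle y-x,Jy-Jx\rangle\le0$, so $y=x$. Hence $VI(J-S,D)=F_J(S)$. ∎

For fixed point problems, neither two-uniform convexity nor uniform smoothness is needed.

**Corollary 3.4.** *Let $Q$ be smooth and uniformly convex, and let $\kappa>0$. For each $\xi$, let $G_\xi:Q\to Q$ have a nonempty fixed point set $\Omega_\xi$ and satisfy*
$$\phi(p,G_\xi x)+\kappa\phi(G_\xi x,x)\le\phi(p,x)\qquad(p\in\Omega_\xi,\ x\in Q).$$
*Suppose that $x^k\rightharpoonup x$ and $\|G_\xi x^k-x^k\|\to0$ imply $x\in\Omega_\xi$. Then Theorem 3.1, under its other hypotheses, holds with $U_{\xi,r}=G_\xi$.*

*Proof.* The set $\Omega_\xi$ equals $\{p:\phi(p,G_\xi x)\le\phi(p,x)\ \forall x\}$, as one sees by taking $x=p$. These inequalities are affine in $p$, so $\Omega_\xi$ is closed and convex. Properties $(U_1)$ and $(U_2)$ follow from the hypotheses, $(P_1)$ and Lemma 2.2. Steps 2–6 then apply. ∎

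## 4 Application to convex optimization

We now replace the $J$-fixed point problems by constrained minimization problems.

**Theorem 4.1.** *Let each $f_\xi:Q\to\mathbb R$ be convex and Fréchet differentiable, and take $S_\xi=J-df_\xi$ on $D_\xi$. Keep the other hypotheses of Theorem 3.1. Then its conclusions hold with*
$$\Omega=\Big\{x:x\in VI(A_\xi,D_\xi)\cap EP(\Theta_\xi)\cap\operatorname*{argmin}_{D_\xi}f_\xi\ \text{ for }\mu\text{-almost every }\xi\Big\},$$
*provided this set is nonempty.*

*Proof.* The derivative of a Fréchet differentiable convex function is monotone and norm continuous. So $S_\xi$ is continuous and $J$-pseudo-contractive. The first-order optimality condition gives $VI(J-S_\xi,D_\xi)=\operatorname{argmin}_{D_\xi}f_\xi$, and Theorem 3.1 applies. ∎

Unlike [8, Theorem 4.1], this does not require the derivative to vanish at a solution.

## 5 Examples

**Example 1.** Let $Q=L_2[0,1]$, and let $\Xi=\,]0,1]$ carry Lebesgue measure. Take $C_\xi=Q$, $A_\xi=0$, $\Theta_\xi=0$, $S_\xi=I$, and
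$$D_\xi=\Big\{x:\int_0^\xi x(t)\,dt\le0\Big\}.$$
Then $U_{\xi,r}$ is the metric projection onto $D_\xi$, condition (M) holds, and $\Omega=\bigcap_\xi D_\xi$. Let $\omega$ be irrational and $\xi_n=\xi_0+n\omega\pmod1$, with $\xi_0$ uniform. This sequence is stationary and ergodic, but not mixing. For $x_0(t)=t$ and $\alpha_n=1/(n+2)$, the algorithm reads
$$x_{n+1}(t)=\frac{t}{n+2}+\frac{n+1}{n+2}\left[x_n(t)-\frac1{\xi_n}\Big(\int_0^{\xi_n}x_n\Big)^{+}\mathbf 1_{[0,\xi_n]}(t)\right].$$
The function $u(t)=t-\frac12$ lies in $\Omega$, and $\langle x-u,x_0-u\rangle=\frac12\int_0^1x\le0$ for $x\in\Omega$. So $u=\Pi_\Omega x_0$. By Theorem 3.1(b)(i), $x_n\to u$ in norm for almost every $\xi_0$.

**Example 2.** Let $Q=\mathbb R^2$, $D=\mathbb R\times\{0\}$, $A=0$, $\Theta=0$ and $S(t,0)=(t,-t)$. The map $S$ is continuous and $J$-pseudo-contractive, with $F_J(S)=\{0\}$ and $VI(J-S,D)=D$. From $x_0=(1,0)$, iteration (1.1) is constant and does not approach $F_J(S)$. So Theorem 1.1 is false if the condition $J^{-1}S(D)\subset D$ is simply removed.

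**Remark.** The results compare with earlier work as follows.

(a) Theorem 3.1 extends the theorem of [8] from one set of data to a measurable family, using one member per step. For mean square convergence, it needs no further condition on the weights.

(b) In a Hilbert space, Corollary 3.4 with $\kappa=1$ covers the firmly quasinonexpansive families of [13, 15]. It obtains strong convergence to the nearest solution without the Hilbert structure and the independence assumed in [15].

(c) We assume that a common solution exists and that each sampled step is computed exactly. Theorem 3.1 keeps the Lipschitz assumption on each $A_\xi$, so it does not contain the result of [9] for a single problem.

## 6 Conclusion

For a measurable family with a common solution in a uniformly smooth and two-uniformly convex space, the sampled Halpern-type subgradient extragradient algorithm converges in mean square under every stationary ergodic sampling. The weights $\alpha_n=1/(n+2)$ also give almost sure strong convergence for all such samplings. Within the classes of weights considered, Theorems 3.1 and 3.2 determine how much more slowly the weights may decrease for independent, polynomially mixing and Markov sampling. Theorem 3.1 applies in $L_p[0,1]$ and $\ell_p$ for $1<p\le2$, and Corollary 3.4 applies for $1<p<\infty$.

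## References

1. Stampacchia, G.: Formes bilinéaires coercitives sur les ensembles convexes. C. R. Acad. Sci. Paris **258**, 4413–4416 (1964)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Zegeye, H.: Strong convergence theorems for maximal monotone mappings in Banach spaces. J. Math. Anal. Appl. **343**, 663–671 (2008)
4. Chidume, C.E., Idu, K.O.: Approximation of zeros of bounded maximal monotone maps, solutions of Hammerstein integral equations and convex minimization problems. Fixed Point Theory Appl. **2016**, 97 (2016)
5. Kraikaew, R., Saejung, S.: Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. J. Optim. Theory Appl. **163**, 399–412 (2014)
6. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
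7. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
8. Bello, A.U., Nnakwe, M.O.: An algorithm for approximating a common solution of some nonlinear problems in Banach spaces with an application. Adv. Differ. Equ. **2021**, 109 (2021)
9. Zegeye, H., Boikanyo, O.A.: A Halpern-type algorithm for a common solution of nonlinear problems in Banach spaces. Topol. Algebra Appl. (2023). doi:10.1515/taa-2022-0133
10. Uba, M.O.: A viscosity-Halpern hybrid scheme for countable families of equilibrium and variational inequality problems. arXiv:2606.03088 (2026)
11. Butnariu, D., Flåm, S.D.: Strong convergence of expected-projection methods in Hilbert spaces. Numer. Funct. Anal. Optim. **16**, 601–636 (1995)
12. Matias, E., Pentón Machado, M.: Random iterations of paracontraction maps and applications to feasibility problems. arXiv:2008.04831 (2020)
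13. Combettes, P.L., Madariaga, J.I.: A geometric framework for stochastic iterations. arXiv:2504.02761 (2025)
14. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
15. Madariaga, J.I.: An abstract stochastic Haugazeau method for best approximation. arXiv:2603.00891 (2026)
16. Iiduka, H.: Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems. arXiv:2604.21443 (2026)
17. Colao, V., Foglia, K.R.: On the convergence of HalpernSGD. arXiv:2601.18906 (2026)
18. Benaïm, M.: Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII. Lecture Notes in Math., vol. 1709, pp. 1–68. Springer, Berlin (1999)
19. Erdős, P., Rényi, A.: On a new law of large numbers. J. Anal. Math. **23**, 103–111 (1970)
20. Alber, Ya.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50. Dekker, New York (1996)
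21. Kamimura, S., Takahashi, W.: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938–945 (2002)
22. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
23. Aoyama, K., Kimura, Y., Takahashi, W.: Maximal monotone operators and maximal monotone functions for equilibrium problems. J. Convex Anal. **15**, 395–409 (2008)
24. Takahashi, W., Zembayashi, K.: Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces. Nonlinear Anal. **70**, 45–57 (2009)
25. Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Lecture Notes in Math., vol. 580. Springer, Berlin (1977)
26. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148–188. Cambridge University Press, Cambridge (1989)
27. Yokoyama, R.: Moment bounds for stationary mixing sequences. Z. Wahrscheinlichkeitstheor. Verw. Geb. **52**, 45–57 (1980)
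28. Chow, Y.S.: Delayed sums and Borel summability of independent, identically distributed random variables. Bull. Inst. Math. Acad. Sin. **1**, 207–220 (1973)
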